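\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{SM\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\corr}{\mathbb{C}\mathrm{orr}}
\newcommand{\cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Rate of Posterior Decorrelation\\ in the Hierarchical Dirichlet Process}
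\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Catalano, Lavenant and Mascari proved that, for non-degenerate data, the posterior kernel correlation between two groups of a hierarchical Dirichlet process is $O((n_1n_2)^{-1/2})$. We replace this upper bound by a two-sided, non-asymptotic formula that holds for every data set, every bounded kernel and any fixed number of groups. The formula requires solving one scalar equation. It is always correct up to a constant factor, and it is asymptotically exact when an explicit error parameter tends to zero. It shows that the parametric rate is often not the true one. For samples from a common distribution, that rate is attained if and only if the distribution is discrete with masses satisfying $\sum_h 1/\log(e/q_h)<\infty$. It is also attained by data drawn from the model. With $N$ observations per group and concentration parameter $c$, the rate is instead $N^{-1}(\log N)^{-e^{-c}+o(1)}$ for Poisson data, $(N\log N)^{-1}$ for geometric data and $N^{-2}$ for continuous data.

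\medskip
\noindent\emph{Keywords}. Bayesian Nonparametrics, Borrowing of Information, Hierarchical Dirichlet Process, Kernel Correlation, Partial Exchangeability.
\end{abstract}

\section{Introduction}\label{sec:intro}

A multilevel model shares information between groups because their distributions are dependent, and one would like to know how much of this dependence survives conditioning on the data. The standard nonparametric model is the hierarchical Dirichlet process (hDP) of \citet{teh},
\begin{equation}\label{model}
X_{i,j}\mid\tilde P_1,\dots,\tilde P_d\stackrel{\rm ind.}{\sim}\tilde P_i,\qquad
\tilde P_1,\dots,\tilde P_d\mid\tilde P_0\stackrel{\rm i.i.d.}{\sim}\DP(c,\tilde P_0),\qquad
\tilde P_0\sim\DP(c_0,P_0),
\end{equation}
where $d\ge2$, $c,c_0>0$ and $P_0$ is atomless.

Its prior dependence is well understood through the correlation between $\tilde P_1(A)$ and $\tilde P_2(A)$ \citep{camerlenghi,franzolini}. To treat posteriors, \citet{clm} introduced the kernel correlation $\corr_k$, the correlation between the embeddings of two random probabilities in a reproducing kernel Hilbert space. Their Theorem~18 states that, for $d=2$ and data $\bx$ with $n_i$ observations in group $i$,
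\begin{equation}\label{old}
\corr_k(\tilde P_1,\tilde P_2\mid\bx)=O\bigl((n_1n_2)^{-1/2}\bigr),
\end{equation}
provided that neither empirical distribution degenerates. This is the rate of a Gaussian hierarchical model, and their simulations, on data generated from \eqref{model}, display it. To our knowledge, \eqref{old} is the best available result and no matching lower bound is known. The following example shows that there can be none in general.

\begin{example}\label{ex}
Let both groups consist of $N$ independent draws from the same atomless distribution, and let $k$ be a Gaussian kernel. There are no ties, so the posterior of $\tilde P_0$ is a Dirichlet process with concentration $c_0+2N$. The correlation is then asymptotic to $c^2/(2N^2)$, see Proposition~\ref{rates}, whereas \eqref{old} gives $O(1/N)$.
\end{example}

The posterior covariance of two groups is proportional to the posterior variance of $\tilde P_0$, and the proof of \eqref{old} bounds this variance by a constant. Finding the true rate means finding the order of this variance. Once there are ties, the posterior of $\tilde P_0$ is a mixture over latent table counts, and it may or may not concentrate. \citet{nguyen} studied its concentration as the number of groups grows. Here the number of groups is fixed and the data are arbitrary.

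Several of our tools have been used before. We sum out the tables with the Stirling-number identity behind the direct assignment sampler of \citet{teh}. Table-free posteriors were developed for computation by \citet{das}, for a truncated model, and by \citet{delsole}, under a hyperprior on $c$. We compare the posterior weights with gamma variables conditioned on their sum, and choose their scales by a saddlepoint equation of the kind used for Bingham distributions by \citet{kume}. Comparing a conditioned law with a product law is a standard device for conservative spin systems \citep[see, e.g.,][]{barthe}, and lower bounds on variances by integration by parts are in the spirit of \citet{cacoullos}. What we need from these tools is a relative error bound that is uniform in the number of distinct values, in their multiplicities and in the kernel.

\subsection*{Overview and Organization of the Results}

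In Section~\ref{sec:prelim}, we recall the kernel correlation and the posterior of the hDP. In Section~\ref{sec:main}, we state the main result, Theorem~\ref{main}, a two-sided formula for the posterior correlation. We deduce an upper bound that contains \eqref{old}, needs no non-degeneracy, and gains a factor of the order of the number of distinct values once this number exceeds a multiple of $\log\sum_in_i$.

In Section~\ref{sec:iid}, we characterize the sampling distributions for which \eqref{old} is sharp, prove that it is sharp under the model, and compute the rate for common distributions. In Section~\ref{sec:deg}, we turn to degenerate data, for which the correlation may decay logarithmically or not at all. The proofs are in the Supplementary Material.

\section{Preliminaries on Kernel Correlation and the hDP}\label{sec:prelim}

Let $\XX$ be a locally compact Polish space. A kernel is a bounded, measurable, symmetric, positive semi-definite function $k$ on $\XX\times\XX$. We write $\HH_k$ for its Hilbert space, $\|k\|=\sup_xk(x,x)$, $d_k(x,y)=\|k(x,\cdot)-k(y,\cdot)\|_{\HH_k}$ and $\mu_k(P)=\int k(x,\cdot)\diff P(x)$. For random probabilities $\tilde P,\tilde P'$,
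\[
\cov_k(\tilde P,\tilde P')=\E\bigl\langle\mu_k(\tilde P)-\E\mu_k(\tilde P),\ \mu_k(\tilde P')-\E\mu_k(\tilde P')\bigr\rangle_{\HH_k},
\]
and $\var_k$ and $\corr_k$ are derived from $\cov_k$ as usual \citep{clm}.

We measure the spread of a finite measure $\nu$ by
\begin{equation}\label{vk}
v_k(\nu)=\min_{z\in\HH_k}\int\|k(x,\cdot)-z\|_{\HH_k}^2\diff\nu(x)=\frac1{2\nu(\XX)}\iint d_k^2\diff\nu\diff\nu,
\end{equation}
with $v_k(0)=0$. The first expression shows that $v_k$ is non-decreasing, superadditive and homogeneous of degree one, and that $v_k(\nu)\le\|k\|\nu(\XX)$. The second moments of $\tilde P\sim\DP(\theta,P)$ give
\begin{equation}\label{dp}
\var_k(\tilde P)=\frac{v_k(P)}{1+\theta},\qquad \E\,v_k(\tilde P)=\frac{\theta\,v_k(P)}{1+\theta}.
\end{equation}

Group $i$ has $n_i$ observations, with empirical distribution $\hat P_i$, and $n=\sum_in_i\ge1$. The non-degeneracy assumed in \eqref{old} is $\liminf v_k(\hat P_i)>0$ for $i=1,2$. Let $x_1^*,\dots,x_K^*$ be the distinct values in $\bx$, and let $n_{ih}$ be the multiplicity of $x_h^*$ in group $i$.

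As in \eqref{old}, we use the version of the posterior given by \citet{camerlenghi}. The table counts $\ell_{ih}$, with $\ell_h=\sum_i\ell_{ih}$ and $|\ell|=\sum_h\ell_h$, have posterior probabilities proportional to
\begin{equation}\label{tables}
\frac{c^{|\ell|}}{\Gamma(c_0+|\ell|)}\prod_{h=1}^K\Gamma(\ell_h)\prod_{i=1}^d|\mathfrak s(n_{ih},\ell_{ih})|,
\end{equation}
where $|\mathfrak s|$ denotes the unsigned Stirling numbers of the first kind. Given these counts, $\tilde P_0$ is a Dirichlet process with parameter measure $c_0P_0+\sum_h\ell_h\delta_{x_h^*}$. Given also $\tilde P_0$, the $\tilde P_i$ are independent Dirichlet processes with parameter measures $c\tilde P_0+n_i\hat P_i$.

\section{Posterior Correlation for Arbitrary Data}\label{sec:main}

In this section, we give a formula for the posterior correlation that involves no latent variables. To each distinct value we attach the number of groups in which it appears and a score that grows with its multiplicities:
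\[
m_h=\#\{i:n_{ih}\ge1\},\qquad a_h=c\sum_{i=1}^dH_{n_{ih}-1},\qquad h=1,\dots,K.
\]
Here $H_j=1+\frac12+\dots+\frac1j$ and $H_{-1}=H_0=0$. The index $h=0$ stands for the unobserved part of the space, with $m_0=c_0$ and $a_0=0$. Let $M=\sum_{h=0}^Km_h$ and $a^*=\max_ha_h$. Then $K\le M\le dK+c_0$ and $a^*\le cd(1+\log n)$.

\begin{definition}
Let $t>0$ be the unique solution of $F(t)=1$, where
\begin{equation}\label{F}
F(s)=\sum_{h=0}^K\frac{m_h}{s+a^*-a_h}.
\end{equation}
For $h=0,\dots,K$ and $r=0,1,2$, set
\[
w_h=\frac1{t+a^*-a_h},\qquad
\nu_r=c_0w_0^rP_0+\sum_{h=1}^Km_hw_h^r\delta_{x_h^*},\qquad
\sigma^2=\sum_{h=0}^Km_hw_h^2,\qquad \eps=\frac1{t\sigma}.
\]
\end{definition}

Thus $\nu_1$ is a probability and $\nu_2$ has mass $\sigma^2$. The smallest of the $w_h$ is $w_0$. The largest is $1/t$, and it is attained at some $h\ge1$, where $m_h\ge1$. Together with $\sum_hm_hw_h=1$ and the Cauchy--Schwarz inequality, this gives
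\begin{equation}\label{elem}
\max\{1,M-a^*\}\le t\le M,\qquad \frac1M\le\sigma^2\le\frac1t,\qquad \sigma\le\eps\le1.
\end{equation}
One may read $1/\sigma^2$ as an effective number of distinct values.

We assume throughout that $v_k(\nu_0)>0$. Otherwise the posterior variances vanish and the correlation is undefined.

\begin{theorem}\label{main}
There is a constant $C$, depending only on $(c,c_0,d)$, such that for every data set $\bx$, every atomless $P_0$ and every kernel $k$,
\[
e^{-C\eps}\rho_k\le\corr_k(\tilde P_1,\tilde P_2\mid\bx)\le e^{C\eps}\rho_k,
\]
where
\[
\rho_k=\prod_{i=1}^2\left(1+\frac{n_i+c}{n_i+c+1}\cdot\frac{v_k(n_i\hat P_i+c\nu_1)}{c^2\,v_k(\nu_2)}\right)^{-1/2}.
\]
Moreover, $e^{-C\eps}v_k(\nu_2)\le\var_k(\tilde P_0\mid\bx)\le e^{C\eps}v_k(\nu_2)$.
\end{theorem}

Since $\eps\le1$, the quantity $\rho_k$ always has the same order as the correlation. When $\eps\to0$, it also gives the leading constant. A first consequence does not require solving \eqref{F}.

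\begin{corollary}\label{upper}
With $C$ depending only on $(c,c_0,d)$, for every data set and every kernel,
\[
\corr_k(\tilde P_1,\tilde P_2\mid\bx)\le\frac{C}{\max\{1,\,K-cd(1+\log n)\}}\prod_{i=1}^2\left(1+\frac{n_iv_k(\hat P_i)}{\|k\|}\right)^{-1/2}.
\]
\end{corollary}

For non-degenerate data, the product alone is $O((n_1n_2)^{-1/2})$, which recovers \eqref{old}. The first factor is of order $1/K$ once $K\ge2cd(1+\log n)$. In that case the correlation is $O(1/K)$ uniformly over all kernels, including those for which the data are degenerate.

Under non-degeneracy, the formula takes a simpler form.

\begin{corollary}\label{nondeg}
Fix $k$, let $n_1,n_2\to\infty$, and suppose that $\liminf v_k(\hat P_i)>0$ for $i=1,2$. Then
\begin{equation}\label{simple}
\corr_k(\tilde P_1,\tilde P_2\mid\bx)=e^{O(\eps)+o(1)}\,\frac{c^2\,v_k(\nu_2)}{\sqrt{n_1n_2\,v_k(\hat P_1)\,v_k(\hat P_2)}}.
\end{equation}
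If moreover $K/\log n\to\infty$, then $\eps\to0$, $\sigma^2\sim1/M$ and $v_k(\nu_2)\sim v_k(\nu_0/M)/M$.
\end{corollary}

\section{Attaining the Parametric Rate}\label{sec:iid}

In this section, $d=2$ and the two groups are independent i.i.d.\ samples from distributions $Q_1$ and $Q_2$. Whether \eqref{old} is sharp is decided by a summability condition.

\begin{definition}
A measure of total mass at most one is \emph{thin} if it is discrete and the masses $q_h$ of its atoms satisfy $\sum_h1/\log(e/q_h)<\infty$.
\end{definition}

Finitely supported distributions are thin. Masses proportional to $\exp(-h^\gamma)$ give a thin distribution exactly when $\gamma>1$. The Poisson distribution is not thin, because $\sum_h1/(h\log h)$ diverges. Below, $Q_1\wedge Q_2$ is the largest measure dominated by both $Q_1$ and $Q_2$.

\begin{theorem}\label{dichotomy}
Let $v_k(Q_1),v_k(Q_2)>0$ and $n_1,n_2\to\infty$. The following statements hold almost surely.
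\begin{itemize}
\item[(i)] If $Q_1$ and $Q_2$ are thin and have the same atoms, then $\sqrt{n_1n_2}\,\corr_k(\tilde P_1,\tilde P_2\mid\bx)$ converges to a limit in $(0,\infty)$ that depends only on $(Q_1,Q_2,c,k)$.
\item[(ii)] If $Q_1\wedge Q_2$ is not thin, then $\sqrt{n_1n_2}\,\corr_k(\tilde P_1,\tilde P_2\mid\bx)\to0$. Moreover $\eps\to0$, so that \eqref{simple} is an asymptotic equivalence.
\end{itemize}
In particular, when $Q_1=Q_2=Q$, the rate in \eqref{old} is attained if and only if $Q$ is thin.
\end{theorem}

Realizations of the hDP fall under (i). This accounts for the slope $-1/2$ in the simulations of \citet[Section~9.2]{clm}.

\begin{corollary}\label{wellspec}
Let $v_k(P_0)>0$ and let the data be generated from \eqref{model}. Almost surely, as $n_1,n_2\to\infty$, $\sqrt{n_1n_2}\,\corr_k(\tilde P_1,\tilde P_2\mid\bx)$ converges to a random limit in $(0,\infty)$.
\end{corollary}

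Outside the thin class, the rate depends on the tail of the distribution, and every exponent between $1$ and $2$ occurs.

\begin{proposition}\label{rates}
Let $k$ be a Gaussian or Laplace kernel on $\RR$ with $k(x,x)=1$. Let $Q_1=Q_2=Q$ and $n_1=n_2=N\to\infty$. In cases (b)--(d), $Q$ has masses $q_j$ on the non-negative integers. Almost surely, the posterior correlation is asymptotic to the following quantities.
\begin{center}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lll}
\toprule
 & Distribution $Q$ & $\corr_k(\tilde P_1,\tilde P_2\mid\bx)$\\
\midrule
(a) & atomless & $\dfrac{c^2}{2N^2}$\\
(b) & $q_j\sim Bj^{-1/\alpha}$, with $B>0$, $0<\alpha<1$ & $\dfrac{c^2}{2\Gamma(1-\alpha)B^\alpha v_k(Q)\,N^{1+\alpha}}$\\
(c) & $q_j\propto e^{-\gamma j}$, with $\gamma>0$ & $\dfrac{\cosh(c\gamma)-1}{\gamma\,v_k(Q)\,N\log N}$\\
(d) & Poisson & $N^{-1}(\log N)^{-e^{-c}+o(1)}$\\
\bottomrule
\end{tabular}
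\end{center}
\end{proposition}

In the Poisson case, the concentration parameter $c$ affects the rate itself, while in the other cases it affects only the constant.

\section{Degenerate Data}\label{sec:deg}

In this section, we apply Theorem~\ref{main} to two situations that \eqref{old} excludes. The first concerns the set-wise correlation, which corresponds to the kernel $k(x,y)=\mathbf 1_A(x)\mathbf 1_A(y)$.

\begin{proposition}\label{deg}
\begin{itemize}
\item[(i)] If $P_0(A)>0$ and $A$ contains no observation, then
\[
\frac{1}{C(K+\log n)}\le\corr\bigl(\tilde P_1(A),\tilde P_2(A)\mid\bx\bigr)\le\frac{C}{K+\log n},
\]
where $C$ depends only on $(c,c_0,d)$.
\item[(ii)] Let $d=2$ and $d_k(x,y)>0$. If the first group consists of $N$ copies of $x$ and the second of $N$ copies of $y$, then $\inf_N\corr_k(\tilde P_1,\tilde P_2\mid\bx)>0$.
\end{itemize}
\end{proposition}

The logarithm in (i) is consistent with the slow decay that \citet[Table~3]{clm} report for very small and very large sets. Part (ii) shows that, without any condition on the data, the correlation need not vanish.

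\section{Discussion}

The posterior correlation of the hDP is governed by equation \eqref{F}. For non-degenerate data, it equals the parametric rate multiplied by the remaining uncertainty about $\tilde P_0$, which is measured by $v_k(\nu_2)$. Thin distributions reveal new values so slowly that this uncertainty persists. For every other common sampling distribution it vanishes, and the groups decorrelate faster than in the Gaussian model. Simulations from the prior cannot reveal this, because the prior produces only thin distributions.

The constant in Theorem~\ref{main} depends on $(c,c_0,d)$, so we do not cover hyperpriors on the concentration parameters or a growing number of groups. Theorem~\ref{dichotomy} does not classify all pairs $Q_1\ne Q_2$, although Theorem~\ref{main} gives the order of the correlation for any sample from such a pair. We have not considered other hierarchical priors.

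\begin{thebibliography}{99}
\bibitem[Barthe and Milman(2013)]{barthe} F.~Barthe and E.~Milman. Transference principles for log-Sobolev and spectral-gap with applications to conservative spin systems. \emph{Comm. Math. Phys.}, 323:575--625, 2013.
\bibitem[Cacoullos(1982)]{cacoullos} T.~Cacoullos. On upper and lower bounds for the variance of a function of a random variable. \emph{Ann. Probab.}, 10:799--809, 1982.
\bibitem[Camerlenghi et~al.(2019)]{camerlenghi} F.~Camerlenghi, A.~Lijoi, P.~Orbanz, and I.~Pr\"unster. Distribution theory for hierarchical processes. \emph{Ann. Statist.}, 47:67--92, 2019.
\bibitem[Catalano and Del~Sole(2025)]{delsole} M.~Catalano and C.~Del~Sole. Hierarchical random measures without tables. arXiv:2505.02653, 2025.
\bibitem[Catalano et~al.(2025)]{clm} M.~Catalano, H.~Lavenant, and F.~Mascari. Measuring partial exchangeability with reproducing kernel Hilbert spaces. arXiv:2509.20221, 2025.
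\bibitem[Das et~al.(2023)]{das} S.~Das, Y.~Niu, Y.~Ni, B.~K. Mallick, and D.~Pati. Blocked Gibbs sampler for hierarchical Dirichlet processes. arXiv:2304.09945, 2023.
\bibitem[Franzolini et~al.(2025)]{franzolini} B.~Franzolini, A.~Lijoi, I.~Pr\"unster, and G.~Rebaudo. Multivariate species sampling models. arXiv:2503.24004, 2025.
\bibitem[Karlin(1967)]{karlin} S.~Karlin. Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.}, 17:373--401, 1967.
\bibitem[Kume and Wood(2005)]{kume} A.~Kume and A.~T.~A. Wood. Saddlepoint approximations for the Bingham and Fisher--Bingham normalising constants. \emph{Biometrika}, 92:465--476, 2005.
\bibitem[Lov\'asz and Vempala(2007)]{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.
\bibitem[Nguyen(2016)]{nguyen} X.~Nguyen. Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. \emph{Bernoulli}, 22:1535--1571, 2016.
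\bibitem[Teh et~al.(2006)]{teh} Y.~W. Teh, M.~I. Jordan, M.~J. Beal, and D.~M. Blei. Hierarchical Dirichlet processes. \emph{J. Amer. Statist. Assoc.}, 101:1566--1581, 2006.
\end{thebibliography}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{SM\arabic{section}}
\renewcommand{\theequation}{SM\arabic{equation}}
\begin{center}{\Large Supplementary Material}\end{center}

Section~\ref{sm:weights} estimates the posterior moments of the weights of $\tilde P_0$, and Section~\ref{sm:proofs} proves the statements of the main text. The letter $C$ denotes positive constants depending only on $(c,c_0,d)$, which may change from line to line. For non-negative quantities, $x\approx y$ means $e^{-C\eps}y\le x\le e^{C\eps}y$. Since $\eps\le1$, this is equivalent to the two bounds $|x-y|\le C\eps y$ and $x\ge y/C$. We write $(x)_j$ for the rising factorial and $s_h=m_hw_h^2$.

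\section{Posterior Weights of the Base Measure}\label{sm:weights}

Define
\[
r_j(x)=\sum_{l=1}^{j-1}\Bigl(\frac xl-\log\bigl(1+\frac xl\bigr)\Bigr),\qquad R(b)=\sum_{h=1}^K\sum_{i=1}^dr_{n_{ih}}(cb_h).
\]
For $x\ge0$ we have $0\le r_j'(x)\le2x$. Hence, on the simplex $\{b\in[0,1]^{K+1}:\sum_{h=0}^Kb_h=1\}$,
\begin{equation}\label{R}
0\le R(b)\le dc^2\sum_{h=1}^Kb_h^2\le dc^2.
\end{equation}

\begin{lemma}\label{density}
A posteriori, $\tilde P_0=\beta_0\tilde Q+\sum_{h=1}^K\beta_h\delta_{x_h^*}$, where $\tilde Q\sim\DP(c_0,P_0)$ is independent of $\beta$. The law $\pi$ of $\beta$ has density on the simplex proportional to
\begin{equation}\label{pi}
e^{-R(b)}\prod_{h=0}^Kb_h^{m_h-1}e^{a_hb_h}.
\end{equation}
\end{lemma}

\begin{proof}
Given the table counts, the decomposition holds with $\beta\sim\mathrm{Dir}(c_0,\ell_1,\dots,\ell_K)$, and the law of $\tilde Q$ does not depend on the counts. Multiply this Dirichlet density by \eqref{tables} and sum over the counts, using $\sum_\ell|\mathfrak s(j,\ell)|x^\ell=(x)_j$. The result is proportional to $b_0^{c_0-1}\prod_{h\ge1}b_h^{-1}\prod_i(cb_h)_{n_{ih}}$. Finally, $(x)_j=(j-1)!\,x\exp(xH_{j-1}-r_j(x))$ for $j\ge1$.
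\end{proof}

Let $\pi^*$ be the law obtained by dropping $e^{-R}$ from \eqref{pi}. We denote its expectation, variance and $L^q$ norms by $\E^*$, $\var^*$ and $\|\cdot\|_q$. Let $G_0,\dots,G_K$ be independent gamma variables with shapes $m_h$, scales $w_h$ and densities $g_h$. Their sum has mean $1$ and variance $\sigma^2$, and we call its density $p$. Since $a_h+1/w_h$ does not depend on $h$, the density of $\pi^*$ on the simplex is $\prod_hg_h(b_h)/p(1)$.

\begin{lemma}\label{moments}
We have $p(1)\ge1/(8\sigma)$. For non-negative integers $j_h$ with $\sum_hj_h\le4$,
\[
\E^*\prod_h\beta_h^{j_h}\approx\prod_h(m_h)_{j_h}w_h^{j_h}.
\]
\end{lemma}

\begin{proof}
We first check that $p$ is log-concave. For $h\ge1$, $G_h$ is a sum of $m_h$ exponential variables, and convolution preserves log-concavity. This settles the case $c_0\ge1$. If $c_0<1$, add to $G_0$ one of the exponential summands of $G_1$. The density of this sum is proportional to $e^{-x/w_1}\int_0^xy^{c_0-1}e^{-a_1y}\diff y$. The integral is a positive concave function of $x>0$, so this density is log-concave, and so is $p$.

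By \citet[Lemmas~5.4 and 5.5]{lv}, a log-concave density $g$ on $\RR$ with mean $0$ and variance $1$ satisfies $g\le1$ and $g(0)\ge1/8$, and gives mass at least $1/e$ to each side of $0$. Take $g(y)=\sigma p(1+\sigma y)$, which proves the first claim.

If $g(1/9)<g(0)/2$, log-concavity would give $g(y)\le2^{-9y}$ for $y\ge1/9$. Then $\int_0^\infty g\le1/9+1/(18\log2)<1/e$, which is impossible. The same argument applies on the left, so $g(\pm1/9)\ge g(0)/2$. Concavity of $\log g$ now gives $2^{-9|y|}\le g(y)/g(0)\le2^{9|y|}$ for $|y|\le1/9$. As $g/g(0)\le8$ everywhere,
\begin{equation}\label{local}
\Bigl|\frac{p(1+\sigma y)}{p(1)}-1\Bigr|\le63|y|\quad(y\in\RR),\qquad \frac{p(1+\sigma y)}{p(1)}\ge\frac12\quad(|y|\le1/9).
\end{equation}

The function $b^jg_h(b)$ is $(m_h)_jw_h^j$ times the gamma density with shape $m_h+j$ and scale $w_h$. Therefore
\[
\E^*\prod_h\beta_h^{j_h}=\frac{\E\,p(1-Z)}{p(1)}\prod_h(m_h)_{j_h}w_h^{j_h},
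\]
where $Z$ is a sum of at most four independent exponential variables, each with mean at most $1/t=\eps\sigma\le\sigma$. By \eqref{local}, the ratio is within $C\eps$ of $1$, and it is at least $\frac12\PP(Z\le\sigma/9)\ge1/C$.
\end{proof}

For $f\in\RR^{K+1}$, put $u_h=\beta_h-m_hw_h$ and
\[
T_f=\sum_{h=0}^Kf_hu_h,\qquad D_f=\min_{z\in\RR}\sum_{h=0}^Ks_h(f_h-z)^2=\frac1{2\sigma^2}\sum_{h,l=0}^Ks_hs_l(f_h-f_l)^2.
\]
Since $\sum_hu_h=0$, neither quantity changes when a constant is added to $f$.

\begin{lemma}\label{fourth}
For every $f$, $\|T_f\|_4^2\le CD_f$.
\end{lemma}

\begin{proof}
Let $J\subset\{1,\dots,K\}$ be non-empty and $\sigma_J^2=\sum_{h\in J}s_h$. The density $p_J$ of $\sum_{h\in J}G_h$ is log-concave, so $p_J\le1/\sigma_J$. Under $\pi^*$, the law of $(\beta_h)_{h\notin J}$ has density $p_J(1-\sum_{h\notin J}b_h)/p(1)\le8\sigma/\sigma_J$ with respect to the law of $(G_h)_{h\notin J}$. The fourth cumulant of $G_h$ is $6m_hw_h^4\le Cs_h^2$. Consequently,
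\begin{equation}\label{block}
\E^*T_f^4\le C\frac{\sigma}{\sigma_J}\Bigl(\sum_hs_hf_h^2\Bigr)^2\qquad\text{whenever $f$ vanishes on $J$.}
\end{equation}
For general $f$, subtract a constant so that $\sum_hs_hf_h=0$ and $D_f=\sum_hs_hf_h^2$. Let $\sigma_+^2=\sum_{h\ge1}s_h$. As $w_0\le w_1$, we have $\sigma_+^2\ge\sigma^2/(1+c_0)$.

Suppose that $s_l\ge\sigma_+^2/3$ for some $l\ge1$. We apply \eqref{block} to $f-f_l$ with $J=\{l\}$, and conclude from
\[
\sum_hs_h(f_h-f_l)^2=D_f+\sigma^2f_l^2\le(1+\sigma^2/s_l)D_f\le CD_f.
\]
Otherwise, adding indices one at a time produces a partition $\{1,\dots,K\}=J_1\cup J_2$ with $\sigma_{J_1}^2,\sigma_{J_2}^2\ge\sigma_+^2/3$. We apply \eqref{block} to $f\mathbf 1_{J_1}$, which vanishes on $J_2$, and to $f-f\mathbf 1_{J_1}$, which vanishes on $J_1$. The triangle inequality completes the proof.
\end{proof}

The matching lower bound and the leading constant both come from an exact identity.

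\begin{lemma}\label{identity}
Let $\Lambda=\sum_{h=0}^Kw_h\beta_h$. For every $f$,
\[
\E^*[\Lambda T_f]=0,\qquad \E^*[\Lambda T_f^2]=\frac12\sum_{h\ne l}w_hw_l\,\E^*[\beta_h\beta_l]\,(f_h-f_l)^2.
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be a polynomial and $h\ne l$. Consider the segments of the simplex along which only $b_h$ and $b_l$ vary. On almost every such segment, $b_hb_l\Phi(b)\prod_jg_j(b_j)$ is absolutely continuous and vanishes at both ends, because $m_h,m_l>0$. Its derivative along the segment therefore integrates to zero. Using $(bg_h)'=(m_h-b/w_h)g_h$, we obtain
\[
\E^*\bigl[\beta_h\beta_l(\partial_h-\partial_l)\Phi\bigr]=\E^*\Bigl[\Phi\cdot\Bigl(\frac{\beta_lu_h}{w_h}-\frac{\beta_hu_l}{w_l}\Bigr)\Bigr].
\]
Multiply by $\frac12w_hw_l(f_h-f_l)$ and sum over ordered pairs. On the right, the factor multiplying $\Phi$ becomes
\[
\sum_{h,l}(f_h-f_l)w_l\beta_lu_h=\Lambda T_f,
\]
since $\sum_hu_h=0$. The choices $\Phi=1$ and $\Phi=T_f$ give the two identities.
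\end{proof}

\begin{lemma}\label{key}
Under the posterior law $\pi$, for all $h\ne l$ and all $f\in\RR^{K+1}$,
\[
\E\beta_h\approx m_hw_h,\quad \E\beta_h\beta_l\approx m_hm_lw_hw_l,\quad \E\beta_h^2\approx m_h(m_h+1)w_h^2,\quad \var\Bigl(\sum_hf_h\beta_h\Bigr)\approx D_f.
\]
\end{lemma}

\begin{proof}
Write $T=T_f$ and $D=D_f$. If $D=0$, then $f$ is constant and the last claim is trivial, so assume $D>0$.

\emph{Step 1: the law $\pi^*$.} We have $\Lambda-\sigma^2=T_w$ and $D_w\le\sum_hs_hw_h^2\le\sigma^2/t^2=\eps^2\sigma^4$. By Lemma~\ref{fourth}, $\bar\Lambda=\Lambda/\sigma^2$ satisfies $\|\bar\Lambda-1\|_4\le C\eps$. Lemmas~\ref{moments} and~\ref{identity} give
\[
\E^*[\bar\Lambda T]=0,\qquad \E^*[\bar\Lambda T^2]\approx D.
\]
Removing the factor $\bar\Lambda$ by H\"older's inequality and Lemma~\ref{fourth}, we get
\begin{equation}\label{star}
|\E^*T|\le C\eps\sqrt D,\qquad |\E^*T^2-D|\le C\eps D.
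\end{equation}
Moreover,
\[
D/C\le\E^*[\bar\Lambda T^2]=\E^*[\bar\Lambda T(T-\E^*T)]\le\|\bar\Lambda\|_4\|T\|_4\sqrt{\var^*T}\le C\sqrt{D\,\var^*T},
\]
so that $\var^*T\ge D/C$.

\emph{Step 2: the law $\pi$.} By \eqref{R}, the density $\zeta=e^{-R}/\E^*e^{-R}$ of $\pi$ with respect to $\pi^*$ satisfies $1/C\le\zeta\le C$ and $|\zeta-1|\le C(R+\E^*R)$. By \eqref{R}, Lemma~\ref{moments} and \eqref{elem},
\[
\|\zeta-1\|_2^2\le C\,\E^*R^2\le C\sum_{h\ge1}\E^*\beta_h^2\le C\sigma^2\le C\eps^2.
\]
Hence $|\E Y-\E^*Y|\le C\eps\|Y\|_2$ for every bounded function $Y$ of $\beta$.

If $Y$ is a monomial of degree at most two, Lemma~\ref{moments} gives $\|Y\|_2\le C\E^*Y$, because $m_h\ge\min\{1,c_0\}$. Also $\E Y\ge\E^*Y/C$. Thus $\E Y\approx\E^*Y$, which proves the first three claims.

Taking $Y=T$ and $Y=T^2$ and using Lemma~\ref{fourth}, we see that \eqref{star} also holds under $\pi$. So $|\var\,T-D|\le C\eps D$. Finally, $\var\,T=\min_z\E^*[\zeta(T-z)^2]\ge\var^*T/C\ge D/C$.
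\end{proof}

\section{Proofs of the Statements}\label{sm:proofs}

\subsection*{Proof of Theorem~\ref{main}}

All moments in this proof are conditional on $\bx$. Let $V=\var_k(\tilde P_0)$ and $U_i=\E\,v_k(n_i\hat P_i+c\tilde P_0)$. Conditioning on $\tilde P_0$, as in the proof of Theorem~18 of \citet{clm}, and using \eqref{dp},
\[
\cov_k(\tilde P_1,\tilde P_2)=\frac{c^2V}{(n_1+c)(n_2+c)},\qquad
\var_k(\tilde P_i)=\frac{c^2V}{(n_i+c)^2}+\frac{U_i}{(n_i+c)(n_i+c+1)}.
\]
When $V>0$, it follows that
\[
\corr_k(\tilde P_1,\tilde P_2)=\prod_{i=1}^2\Bigl(1+\frac{n_i+c}{n_i+c+1}\cdot\frac{U_i}{c^2V}\Bigr)^{-1/2}.
\]
As $v_k(\nu_2)\ge w_0^2v_k(\nu_0)>0$, it suffices to prove that $V\approx v_k(\nu_2)$ and $U_i\approx v_k(n_i\hat P_i+c\nu_1)$.

Let $\phi_0=\mu_k(P_0)$ and $\phi_h=k(x_h^*,\cdot)$ for $h\ge1$. Conditioning on $\beta$ in Lemma~\ref{density},
\begin{equation}\label{V}
V=\E\Bigl\|\sum_{h=0}^K(\beta_h-\E\beta_h)\phi_h\Bigr\|_{\HH_k}^2+\frac{\E\beta_0^2}{1+c_0}v_k(P_0).
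\end{equation}
Apply Lemma~\ref{key} to $\E\beta_0^2$, and to each coordinate in an orthonormal basis of the span of the $\phi_h$. Summing over the coordinates gives
\[
V\approx\min_{z\in\HH_k}\sum_{h=0}^Ks_h\|\phi_h-z\|_{\HH_k}^2+s_0v_k(P_0)=v_k(\nu_2).
\]
The equality holds because $\int\|k(x,\cdot)-z\|_{\HH_k}^2\diff P_0(x)=\|\phi_0-z\|_{\HH_k}^2+v_k(P_0)$.

For $U_i$, insert the decomposition of Lemma~\ref{density} into the double integral in \eqref{vk} and expand. The total mass is the constant $n_i+c$, and every term is non-negative. By Lemma~\ref{key}, the expectation of each term involving $\beta_h$ alone, or $\beta_h\beta_l$ with $h\ne l$, is $\approx$ the corresponding term for $n_i\hat P_i+c\nu_1$. The terms in $\beta_h^2$ with $h\ge1$ vanish, since $d_k(x_h^*,x_h^*)=0$. For the term in $\beta_0^2$, \eqref{dp} gives
\[
\E\Bigl[\beta_0^2\iint d_k^2\diff\tilde Q\diff\tilde Q\Bigr]=\frac{c_0\,\E\beta_0^2}{1+c_0}\iint d_k^2\diff P_0\diff P_0\approx(c_0w_0)^2\iint d_k^2\diff P_0\diff P_0,
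\]
which is again the corresponding term. Summing proves the claim. \qed

\subsection*{Proof of Corollary~\ref{upper}}

Since $\nu_2\le\nu_1/t$, we have $v_k(\nu_2)\le v_k(\nu_1)/t$. Superadditivity and $v_k(\nu_1)\le\|k\|$ yield
\[
\frac{v_k(n_i\hat P_i+c\nu_1)}{v_k(\nu_2)}\ge t\Bigl(c+\frac{n_iv_k(\hat P_i)}{\|k\|}\Bigr).
\]
Insert this in Theorem~\ref{main}, and use $t\ge\max\{1,K-cd(1+\log n)\}$ from \eqref{elem}. \qed

\subsection*{Proof of Corollary~\ref{nondeg}}

Expanding the double integral in \eqref{vk} gives $v_k(n_i\hat P_i+c\nu_1)=n_iv_k(\hat P_i)+O(1)$, which diverges, while $v_k(\nu_2)\le\|k\|$. Thus \eqref{simple} follows from Theorem~\ref{main}.

By \eqref{elem}, $|1/w_h-M|\le a^*$ for all $h$. If $K/\log n\to\infty$, then $a^*=o(M)$, so $w_h\sim1/M$ uniformly in $h$. Hence $\sigma^2\sim1/M$ and $\eps^2\sim1/M$. Monotonicity and homogeneity give $v_k(\nu_2)\sim v_k(\nu_0)/M^2$. \qed

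\subsection*{Proof of Theorem~\ref{dichotomy}}

By the strong law for U-statistics, $v_k(\hat P_i)\to v_k(Q_i)$ a.s. We index the common atoms $y_h$ of $Q_1$ and $Q_2$ by fixed labels $h\ge1$, and call their masses $q_{1h},q_{2h}$. An atom not yet observed has $m_h=0$ and $\beta_h=0$. Put $\bar a=c(H_{n_1-1}+H_{n_2-1})\ge a^*$. Since $n_{ih}/n_i\to q_{ih}$, almost surely, for every $h\ge1$,
\begin{equation}\label{gap}
m_h=2\ \text{ eventually},\qquad \bar a-a_h\to-c\log(q_{1h}q_{2h}).
\end{equation}

\emph{Part (i), Step 1: a summable envelope.} The sequence $n_{ih}/n_i$ is a reversed martingale in $n_i$, with mean $q_{ih}$. By the maximal inequality, its supremum exceeds $\sqrt{q_{ih}}$ with probability at most $\sqrt{q_{ih}}\le2/\log(e/q_{ih})$. This is summable in $h$. By the Borel--Cantelli lemma, there is a.s.\ a finite $B$ such that $n_{ih}/n_i\le B\sqrt{q_{ih}}$ for all $i$, $h$ and $n_i$. We fix a data sequence with all the properties above.

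Let $w_h'=1/(1+\bar a-a_h)$. If $n_{ih}\ge1$, then
\[
\bar a-a_h\ge c(H_{n_i-1}-H_{n_{ih}-1})\ge c\max\{0,\log(n_i/n_{ih})-1\},
\]
so that $w_h'\le B'/\log(e/q_{ih})$, with $B'$ depending only on $B$ and $c$. Therefore
\begin{equation}\label{envelope}
m_hw_h'\le\frac{B'}{\log(e/q_{1h})}+\frac{B'}{\log(e/q_{2h})}\qquad\text{for all $h\ge1$ and all $n_1,n_2$.}
\end{equation}

\emph{Step 2: convergence of the weights.} Take independent standard exponential variables $\xi_{ih}$, and an independent gamma variable $\xi_0$ with shape $c_0$ and scale $1$. Set
\[
G_0'=w_0'\xi_0,\qquad G_h'=w_h'\sum_{i:\,n_{ih}\ge1}\xi_{ih},\qquad
G_0^\infty=0,\qquad G_h^\infty=\frac{\xi_{1h}+\xi_{2h}}{1-c\log(q_{1h}q_{2h})}.
\]
We have $w_0'\to0$. By \eqref{gap}, \eqref{envelope} and dominated convergence, $\E\sum_h|G_h'-G_h^\infty|\to0$.

Let $\hat G$ be $G'$ with the coordinate $h=1$ replaced by $1-\sum_{h\ne1}G_h'$, and define $\hat G^\infty$ in the same way from $G^\infty$. The sum $a_h+1/w_h'$ does not depend on $h$. So, once $m_1=2$, Lemma~\ref{density} says that the posterior law of $\beta$ is the law of $\hat G$ reweighted by $W/\E W$, where
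\[
W=\mathbf 1\{\hat G_1>0\}\,\hat G_1\exp\bigl(-\hat G_1/w_1'-R(\hat G)\bigr)\in[0,1].
\]
Since $0\le r_j'(x)\le2x$, the functions $R$ are uniformly Lipschitz on the simplex of $\ell^1$. By dominated convergence, they converge pointwise to $R_\infty(b)=2\sum_{h\ge1}r_\infty(cb_h)$, where $r_\infty=\lim_jr_j$. Hence $W$ converges in probability to the variable $W_\infty$ defined by the same formula from $\hat G^\infty$, $\lim w_1'$ and $R_\infty$.

The sum $\sum_{h\ge2}G_h^\infty$ is less than $1$ with positive probability. Indeed, a far enough tail is less than $1/2$ with positive probability, and independently so is the sum of the finitely many remaining terms. Thus $\E W_\infty>0$.

By \eqref{V} and bounded convergence, $V$ tends to the variance $V_\infty$ of
\[
k(y_1,\cdot)+\sum_{h\ge2}G_h^\infty\bigl(k(y_h,\cdot)-k(y_1,\cdot)\bigr)
\]
under the law reweighted by $W_\infty/\E W_\infty$. This number depends only on $(Q_1,Q_2,c,k)$.

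\emph{Step 3: positivity.} As $v_k(Q_1)>0$, there is $h\ge2$ with $d_k(y_h,y_1)>0$. The variable $G_h^\infty$ has a density and is independent of the others, so the law of the displayed random element has no atoms. This remains true after reweighting, and so $V_\infty>0$. Finally, $U_i=n_iv_k(\hat P_i)+O(1)$. The exact formula in the proof of Theorem~\ref{main} then gives
\[
\sqrt{n_1n_2}\,\corr_k(\tilde P_1,\tilde P_2\mid\bx)\to\frac{c^2V_\infty}{\sqrt{v_k(Q_1)v_k(Q_2)}}.
\]

\emph{Part (ii).} Since $v_k(\nu_2)\le\|k\|\sigma^2\le\|k\|\eps^2$, by \eqref{simple} it suffices to show that $\eps\to0$. If $Q_1\wedge Q_2$ is not discrete, then both $Q_i$ have a non-zero atomless part. In that case $\liminf K/n>0$ a.s., and Corollary~\ref{nondeg} applies.

Otherwise, the masses $q_h=\min\{q_{1h},q_{2h}\}$ satisfy $\sum_h1/\log(e/q_h)=\infty$. In particular, there are infinitely many common atoms. By \eqref{gap}, $\limsup(a^*-a_h)\le2c\log(1/q_h)$ for each of them. Fatou's lemma gives $F(s)\to\infty$ for every fixed $s>0$, so $t\to\infty$. Then $tw_h\to1$ for each common atom. Since $\eps^{-2}$ is the sum of the terms $m_h(tw_h)^2$ over all indices, it diverges. \qed

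\subsection*{Proof of Corollary~\ref{wellspec}}

Write $\tilde P_0=\sum_hb_h\delta_{y_h}$ in stick-breaking form, so that the $y_h$ are i.i.d.\ from $P_0$ and $\E b_h$ decays geometrically. Given $\tilde P_0$, each $\tilde P_i$ is carried by the $y_h$, with masses $q_{ih}\sim\mathrm{Beta}(cb_h,c(1-b_h))$. These are positive, so $\tilde P_1$ and $\tilde P_2$ have the same atoms. As $v_k(P_0)>0$, a.s.\ two of these atoms are at positive $d_k$-distance, and so $v_k(\tilde P_i)>0$.

For $b_h\le1/2$, the beta density is at most $Cb_hx^{-1}(1-x)^{c/2-1}$. Integrating over $(e^{1-1/u},1)$ gives
\[
\PP\bigl(1/\log(e/q_{ih})>u\mid\tilde P_0\bigr)\le\min\{1,Cb_h/u\}\le\sqrt{Cb_h/u},\qquad 0<u\le1.
\]
The same bound is trivial for $b_h>1/2$. Integrating in $u$,
\[
\E\sum_h\frac1{\log(e/q_{ih})}\le C\sum_h\sqrt{\E b_h}<\infty.
\]
Both $\tilde P_i$ are therefore a.s.\ thin. We conclude by Theorem~\ref{dichotomy}(i), applied conditionally on $(\tilde P_1,\tilde P_2)$. \qed

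\subsection*{Proof of Proposition~\ref{rates}}

In this proof, implicit constants may depend on $Q$ and $k$. In case (a), there are a.s.\ no ties, so $M=2N+c_0$. The strong law for U-statistics gives $v_k(\nu_0/M)\to v_k(Q)>0$, and Corollary~\ref{nondeg} proves the claim.

In the other cases $Q$ is not thin, so $\eps\to0$ by Theorem~\ref{dichotomy}(ii). Since $\sup_x\sum_{j\in\mathbb Z}k(x,j)<\infty$, we have $\sup_x\int k(x,y)\diff\nu_2(y)=O(t^{-2})$. Hence
\[
v_k(\nu_2)=\sigma^2-\sigma^{-2}\iint k\diff\nu_2\diff\nu_2=\sigma^2(1+O(\eps^2)).
\]
By \eqref{simple}, the correlation is asymptotic to $c^2\sigma^2/(v_k(Q)N)$, and it remains to evaluate $\sigma^2$.

\emph{Case (b).} Here $\#\{j:q_j\ge1/x\}\sim(Bx)^\alpha$ as $x\to\infty$. Under this condition, the number of distinct values in $N$ draws is a.s.\ asymptotic to $\Gamma(1-\alpha)(BN)^\alpha$ \citep{karlin}. Thus $M\sim2\Gamma(1-\alpha)(BN)^\alpha$, and $\sigma^2\sim1/M$ by Corollary~\ref{nondeg}.

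\emph{A reduction for (c) and (d).} Let $L=\log N$, and call an integer $j$ \emph{frequent} if $Nq_j\ge L^2$. For large $N$, the frequent integers are $0,\dots,j_N$, where $j_N\sim L/\gamma$ in case (c) and $j_N\log j_N\sim L$ in case (d).

By Chernoff's bounds, the count of a frequent $j$ in a given group lies outside $[Nq_j/2,2Nq_j]$ with probability at most $2e^{-L^2/8}$. The count of any other $j$ exceeds $6L^2$ with probability at most $(eNq_j/(6L^2))^{6L^2}\le Nq_j2^{-6L^2}$. These bounds are summable over $j$ and $N$. So, almost surely, for all large $N$:
\begin{itemize}
\item $a^*=2cL+O(1)$;
\item every frequent $j$ is observed, and the corresponding index $h$ has $m_h=2$ and $a^*-a_h=2c\log(1/q_j)+O(1)$, uniformly in $j$;
\item every other index, including $h=0$, has $a^*-a_h\ge cL$.
\end{itemize}
If $\sum_jq_je^{\theta j}<\infty$ with $\theta>0$, the Borel--Cantelli lemma shows that the largest observation is eventually at most $L/\theta$. We may take any $\theta<\gamma$ in case (c), and any $\theta$ in case (d). In both cases, only $o(L)$ observed values are not frequent. Together with $h=0$, they contribute $o(1)$ to $F$, uniformly in its argument, and $o(1/L)$ to $\sigma^2$.

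\emph{Case (c).} For fixed $s>0$, convergence of Riemann sums gives
\[
F(sL)\to\int_0^{1/\gamma}\frac{2\diff y}{s+2c\gamma y}=\frac1{c\gamma}\log\Bigl(1+\frac{2c}s\Bigr).
\]
Since $F$ is decreasing, $t/L\to s_*=2c/(e^{c\gamma}-1)$. In the same way,
\[
L\sigma^2\to\int_0^{1/\gamma}\frac{2\diff y}{(s_*+2c\gamma y)^2}=\frac1{c\gamma}\Bigl(\frac1{s_*}-\frac1{s_*+2c}\Bigr)=\frac{\cosh(c\gamma)-1}{c^2\gamma}.
\]

\emph{Case (d).} Here $\log(1/q_j)\sim j\log j$. Fix $s\in(0,1)$, and put $\tau=L^s$ and $j_*=\tau/\sqrt{\log\tau}$. The integers $j\le j_*$ contribute at most $2(j_*+1)/\tau=o(1)$ to $F(\tau)$. For $j>j_*$ we have $\tau=o(j\log j)$, uniformly in $j$. Therefore
\[
F(L^s)=\frac{1+o(1)}c\sum_{j_*<j\le j_N}\frac1{j\log j}+o(1)\to\frac1c\log\frac1s.
\]
The limit equals $1$ at $s=e^{-c}$, so $t=L^{e^{-c}+o(1)}$. For large $N$, the integers $j\le t/\log^2t$ are frequent and their indices satisfy $a^*-a_h\le t$. With \eqref{elem}, this gives $1/(4t\log^2t)\le\sigma^2\le1/t$. Thus $\sigma^2=L^{-e^{-c}+o(1)}$. \qed

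\subsection*{Proof of Proposition~\ref{deg}}

(i) For the set-wise kernel, $v_k(\nu)=\nu(A)\nu(A^c)/\nu(\XX)$. All observations lie in $A^c$, and $w_0\le w_1$. So both $\nu_2$ and $n_i\hat P_i+c\nu_1$ give $A^c$ at least a fraction $1/(1+c_0)$ of their mass. Their masses on $A$ are $c_0w_0^2P_0(A)$ and $cc_0w_0P_0(A)$, respectively. As $w_0\le1$, Theorem~\ref{main} shows that the correlation lies between $w_0/C$ and $Cw_0$.

By \eqref{elem}, $\max\{M,a^*\}\le1/w_0\le M+a^*$. Some $n_{ih}$ is at least $n/(dK)$, so $c\log(n/(dK))\le a^*\le cd(1+\log n)$. Hence $1/w_0$ is within a factor $C$ of $K+\log n$.

(ii) By symmetry, $w_1=w_2\ge1/(2+c_0)$, so $v_k(\nu_2)\ge d_k^2(x,y)/(2(2+c_0)^2)$. Choosing $z=k(x,\cdot)$ in \eqref{vk} gives $v_k(N\delta_x+c\nu_1)\le4c\|k\|$, and the same bound holds for $y$. Thus $\rho_k$ is bounded below uniformly in $N$, and Theorem~\ref{main} concludes the proof. \qed

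\end{document}
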